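# Testing a Projection Method in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We establish a convergence test for projection methods on subspaces.

Let $U_1,\dots,U_m$ be closed subspaces of a real Hilbert space, with orthogonal projections $P_1,\dots,P_m$, where $m\ge2$, and put $P_0=I$. Consider the iteration

$$x_n:=\sum_{j=1}^{k}\sum_{\nu=0}^{m}w_{n,\nu,j}\,P_\nu x_{n-j},\qquad n\ge k,$$

whose real weights, of either sign, have period $q$ in $n$ and sum to one for each $n$. Put $N=2(m+1)(k+q)$. Then $(x_n)$ converges in norm to a point of $U_1\cap\dots\cap U_m$ for all Hilbert spaces, subspaces and starting points if and only if it does so in $\mathbb R^N$, with a stability bound independent of the subspaces of $\mathbb R^N$. For algebraic weights, this property is therefore decidable.

The test rests on a dimension-free Kreiss matrix theorem for these iterations. An example with three subspaces shows that no such theorem holds for arbitrary matrices of polynomials in projections.

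## Introduction

SETTING. We use the following notation.

- $X$ is a Hilbert space, real unless stated otherwise.
- $U_1,\dots,U_m$, where $m\ge2$, are closed subspaces with orthogonal projections $P_1,\dots,P_m$, and $P_0=I$.
- $C$ is the orthogonal projection onto $U:=U_1\cap\dots\cap U_m$.

A projection method looks for a point of $U$ using only the $P_\nu$. The classical example is the cyclic method of von Neumann and Halperin [13]. An *asynchronous* method also uses older iterates.

**Fact 1 (Bauschke and Corless [2], 1997)** Let $m=2$ and $x_n:=\frac12P_2x_{n-1}+\frac12P_1x_{n-2}$. Then $(x_n)$ converges in norm to $C(\frac13x_0+\frac23x_1)$.

The proof was found with computer algebra. Its authors expected an extension to more subspaces and other weights, and they expected general results to be very complicated. Their work raises a basic question: can computer algebra determine the convergence of *every* such method?

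We answer this affirmatively for the class

$$\boxed{\;x_0,\dots,x_{k-1}\in X,\qquad x_n:=\sum_{j=1}^{k}\sum_{\nu=0}^{m}w_{n,\nu,j}\,P_\nu x_{n-j}\quad(n\ge k),\;}\tag{$*$}$$

where the weights are real, $q$-periodic in $n$, and sum to one for each $n$. This class includes sequential and parallel methods, periodic delays, reflections, over-relaxation and momentum.

Earlier work leaves the question open for three reasons.

- Broad convergence theorems, such as those for convex combinations of products of projections [1] or for particular splitting methods [3], use nonexpansiveness. Signed weights can destroy it.
- Computer-assisted analysis bounds the worst case over a given number of steps [8] or searches for Lyapunov functions and cycles; both searches may fail [11]. Norms of individual elements of free group algebras are computable [9], but we need a bound on all powers at once.
- Two subspaces can be split into pieces of dimension at most two [12]. There is no such decomposition for three.

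The natural tool for bounding all powers is the following.

**Fact 2 (Kreiss [16], 1962)** A family of matrices of one fixed size has uniformly bounded powers if and only if $(|\lambda|-1)\|(\lambda-T)^{-1}\|$ is bounded, uniformly over the family and over $|\lambda|>1$.

The fixed size is essential. On Hilbert space the same resolvent condition permits growth of order $n^{\gamma}$ for any $\gamma<1$; see [6, 23]. Our main task is to remove the dependence on dimension for the iterations $(*)$.

The next section finds a normal form for approximate eigenvectors. The section after it shows that they behave like orthogonal vectors, which gives the dimension-free Kreiss theorem (Theorem 13). We then prove the test (Theorem 15) and derive the decision procedure.

## The algebraic part: a normal form

In this section and the next, scalars are complex and inner products are linear in the first variable. A *configuration* is a finite-dimensional Hilbert space $X$ with $m$ subspaces.

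**Observation 3** Given vectors $y_1,\dots,y_h$ in any Hilbert space, let $X'$ be the span of all $y_j$ and $P_\nu y_j$, and let $U'_\nu:=\operatorname{span}_jP_\nu y_j\subseteq U_\nu$. This is a configuration of dimension at most $(m+1)h$ in which every $y_j$ has the same projections as before.

Let $\mathcal A$ be the algebra of noncommutative polynomials in $P_1,\dots,P_m$, subject only to $P_\nu=P_\nu^*=P_\nu^2$. The reduced words in the reflections $R_\nu=2P_\nu-I$ are a basis of $\mathcal A$. For a matrix $S$ over $\mathcal A$, let $S^\circ$ be the scalar matrix obtained by replacing every $P_\nu$ with $1$.

Fix a $k\times k$ matrix $T$ over $\mathcal A$. It acts on $X^k$ in every configuration. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $T$, but never on the configuration or on the vectors involved.

Choose $\ell\ge1$ so that $T$ involves only words of length at most $\ell$. A *form* is a row $g\in\mathcal A^k$ involving only such words; it sends $u\in X^k$ to $gu\in X$. The forms make up a vector space $\mathcal L$ of finite dimension $r$. The next lemma is a version of the sum-of-squares theorems of Helton [14] and McCullough [20].

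**Lemma 4**

(i) For each configuration and each $u\in X^k$, some vector $u'$ in a configuration of dimension at most $r$ satisfies $\|gu'\|=\|gu\|$ for all forms $g$.

(ii) Every nonzero form acts nontrivially in some configuration.

(iii) If a Hermitian element $h$ of $\operatorname{span}\{g'^*g:g,g'\in\mathcal L\}$ is positive semidefinite in all configurations, then $h=\sum s^*s$ for finitely many forms $s$.

*Proof.* Let $\varphi$ be a linear functional on this span with $\varphi(g^*g)\ge0$ for all $g$. Give $\mathcal L$ the semi-inner product $\varphi(g'^*g)$, and let $X$ be its quotient by the null vectors. Left multiplication by $R_\nu$ induces an isometric involution on the image of $\mathcal L\cap R_\nu\mathcal L$. Extended by the identity on the orthogonal complement, it becomes a re flection of $X$. Let $u'$ consist of the classes of the unit rows. By induction on word length, $gu'$ is the class of $g$. Hence $\varphi(h)=\langle hu',u'\rangle$.

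For (i), take $\varphi(h)=\langle hu,u\rangle$. For (ii), take the coefficient of the empty word in the matrix trace; its value at $g^*g$ is the squared Euclidean norm of the coefficients of $g$. The same functional shows that the cone of sums $\sum s^*s$ is closed. If $h$ lay outside this cone, a separating functional would give $\langle hu',u'\rangle<0$. This proves (iii). □

For a tuple $y$ of vectors, put $\Delta(y):=\sum_\nu\|y-P_\nu y\|$. We next show that an inequality between forms forces one to be nearly a scalar combination of the others.

**Lemma 5** Let $D$ be a column of forms, and let $g$ be a form with $\|gu\|\lesssim\|Du\|$. Then some scalar row $b$ satisfies

$$\|gu-bDu\|\lesssim\Delta(Du).$$

*Proof.* After rescaling $g$, Lemma 4 gives $D^*D=g^*g+\sum s^*s$. Stack $D$, $g$ and the forms $s$ into a matrix $h$. Let $\Pi$ be the coordinate projection selecting the rows of $D$, and put $S=2\Pi-I$. Then $h^*Sh=0$.

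The algebra $\mathcal A$ is a coproduct of copies of $\mathbb C^2$, so every submodule of a free $\mathcal A$-module is projective (Bergman [4]). Consequently the kernel of the map $y\mapsto yh$ on rows is a direct summand. Thus there is an idempotent matrix $E$ over $\mathcal A$ with

$$Eh=h,\qquad yh=0\iff yE=0.$$

From $h^*Sh=0$ we get, in turn, $h^*SE=0$, $E^*Sh=0$ and $E^*SE=0$. In each configuration, therefore, $\|Ey\|=\sqrt2\,\|\Pi Ey\|$, and

$$\|y\|\le\sqrt2\,\|\Pi y\|+(1+\sqrt2)\|(I-E)y\|.$$

So $\Gamma:=\Pi+(I-E)^*(I-E)$ is at least $I/8$ in every configuration. In particular, $\Gamma^\circ\ge I/8$.

Put $y=(Du,0)$. Since $\Gamma hu=y$,

$$hu-(\Gamma^\circ)^{-1}y=\Gamma^{-1}(\Gamma^\circ-\Gamma)(\Gamma^\circ)^{-1}y.$$

A fixed word in the reflections moves a vector $v$ by $O(\Delta(v))$. The right side is therefore $O(\Delta(Du))$, and the row belonging to $g$ gives the claim. □

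We consider three conditions on $T$. Each must hold in all configurations, with the same $K$ and $\xi$.

- **(C1)** For some $K$, we have $(|\lambda|-1)\|u\|\le K\|(\lambda-T)u\|$ whenever $|\lambda|>1$.
- **(C2)** $T$ has no eigenvalue of modulus one except possibly $1$.
- **(C3)** For some unit vector $\xi\in\mathbb C^k$, we have $\ker(I-T)=\xi\otimes U$.

Assume (C1) and (C2) through the end of the next section. We use standard facts of semialgebraic geometry [5, 7]:

- First-order definitions preserve semialgebraicity, and choices can be made semialgebraically.
- A semialgebraic function of one variable has a Puiseux expansion at $0^+$.
- In a semialgebraic family of such functions, the number of intervals of monotonicity is bounded.

It is convenient to move from the circle to the line. For $z=\theta+i\rho$ with $\rho>0$ and $|z|\le2$, put

$$A:=T+I,\qquad D:=i(T-I),\qquad L_z:=zA-D,\qquad \|u\|_z:=\rho^{-1}\|L_zu\|.$$

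Since $L_z=(i-z)(\lambda-T)$ with $\lambda=(i+z)/(i-z)$, condition (C1) gives

$$\|u\|\lesssim\|u\|_z,\qquad \|u\|_{z'}\lesssim\frac{\operatorname{Im}z+|z'-z|}{\operatorname{Im}z'}\,\|u\|_z.\tag{1}$$

For real $\theta\ne0$, the minimum of $\|L_\theta u\|$ over all configurations and unit vectors is positive, continuous and semialgebraic. This follows from (C2), Lemma 4(i) and compactness. Hence some integer $M\ge2$ satisfies

$$\|u\|\lesssim|\theta|^{-M}\|L_\theta u\|,\qquad 0<|\theta|\le1.\tag{2}$$

Let $|g|_z$ be the supremum of $\|gu\|/\|u\|_z$ over all configurations and all $u\neq0$. By Lemma 4, this is a semialgebraic family of norms on $\mathcal L$. We write bases of $\mathcal L$ as columns.

**Lemma 6** There is a semialgebraic family of bases $e(z)$ such that $e(z)^*e(z)=\rho^{-2}L_z^*L_z$, and every scalar row $b$ satisfies $\|b\|\le r\,|be(z)|_z$.

*Proof.* Choose a basis $g$ of maximal absolute determinant in the unit ball of $|\cdot|_z$. Each coordinate of a form in this basis is at most the norm of that form. Apply Lemma 4(iii) to $\rho^{-2}L_z^*L_z-g^*g/r$. This gives $\rho^{-2}L_z^*L_z=g^*Sg$ for a scalar matrix $S\ge I/r$. The basis $S^{1/2}g$ has both properties. Both are semialgebraic conditions, so a semialgebraic choice exists. □

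In particular, (1) shows that

$$e(z')=S\,e(z)\quad\Longrightarrow\quad\|S\|\lesssim\frac{\operatorname{Im}z+|z'-z|}{\operatorname{Im}z'}.\tag{3}$$

We study these bases on two kinds of *region*, depending on small constants $\delta,c>0$. Each carries an error function $\varepsilon$.

- The *segment* consists of the points $i\rho$ with $0<\rho\le\delta$. Here $\varepsilon:=\rho^c$.
- For rationals $1\le\alpha<\beta$, the *sector* is given by $\theta>0$ and $\theta^\beta/\delta\le\rho\le\delta\theta^\alpha$. Here $\varepsilon:=(\theta^\beta/\rho+\rho/\theta^\alpha)^c$.

Negative $\theta$ is treated in the same way, using $|\theta|$. We decrease $c$ and $\delta$ finitely many times. Decreasing $\delta$ does not affect constants already obtained.

**Lemma 7** Given finitely many real semialgebraic functions of $(\theta,\rho)$, there is a rational subdivision of $[1,M]$ with the following property. On the sector of any two consecutive exponents, each function is smooth and is either zero or of the form $\gamma\theta^p\rho^{p'}(1+O(\varepsilon))$. A function among them that is bounded on the sector equals a constant plus $O(\varepsilon)$.

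*Proof.* In the coordinates $s=\theta^\beta/\rho$ and $t=\rho/\theta^\alpha$, a sector is $(0,\delta]^2$. If $p+p'x$ does not change sign on $(\alpha,\beta)$, the two exponents of $\theta^p\rho^{p'}$ in these coordinates are both nonnegative or both nonpositive. So any finite set of monomials can be ordered by subdividing: of two distinct members, one is $O(\varepsilon)$ times the other. In particular, a given nonzero polynomial becomes a single term times $1+O(\varepsilon)$, and has no zeros in the sector.

Off the zero set of some nonzero polynomial, each given function $F$ is smooth and locally either zero or nonvanishing. It also satisfies a nontrivial equation $\sum_jh_jF^j=0$ with polynomial coefficients. Subdivide so that each nonzero $h_j$ has a dominant monomial $m_j$, and again so that the monomials $(m_j/m_l)^{1/(l-j)}$ are ordered.

The Newton polygon of the equation is now the same throughout the sector. Rescaling by the monomial of an edge gives a fixed nonzero polynomial equation, perturbed by $O(\varepsilon)$. Hölder continuity of roots shows that every nonzero root has the stated form, with a smaller $c$. By connectedness, $F$ follows a single such expression. Finally, a bounded monomial in $s,t$ is constant or $O(\varepsilon)$. □

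For a real diagonal matrix $a$, we call its entries the *orders* of the coordinates. We write $\Pi_s$ for the projection onto the coordinates of order $s$.

**Lemma 8** For a suitable subdivision, the following holds on each region. There are a diagonal matrix $a$ with entries in $[0,1]$, bases $d(\theta)$ of $\mathcal L$, and constant matrices $G>0$, $\phi=\phi\Pi_0$ and $\psi$ such that $f(z):=\rho^{-a}d(\theta)$ satisfies

$$\|f(z)u\|\asymp\|u\|_z,\qquad I=(\phi+O(\varepsilon))f(z),\qquad \rho^{-1}L_z=(\psi+O(\varepsilon))f(z).\tag{4}$$

The matrix $W:=G-\psi^*\psi$ satisfies

$$|\langle Wf(z)u,f(z)v\rangle|\lesssim\varepsilon\,\|u\|_z\|v\|_z.\tag{5}$$

On a sector there is also a constant matrix $\tau=\Pi_1\tau\Pi_0$ with

$$f(z+t\rho)=(I+t\tau+O(\varepsilon))f(z)\quad(|t|\le4),\qquad \psi(\Pi_0-i\tau)=0.\tag{6}$$

The error terms in (4) and (6) are scalar matrices.

*Proof.* Define semialgebraic matrices, wherever $e$ is smooth, by

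$$\rho\,\partial_\rho e=\Omega(z)e,\qquad \rho\,\partial_\theta e=\tau(z)e,\qquad I=\phi(z)e,\qquad \rho^{-1}L_z=\psi(z)e.$$

Apply Lemma 7 to the real and imaginary parts of their entries and of the coefficients of $e$. On the segment, omit $\tau$ and use Puiseux expansions.

*Constant limits.* Lemma 6 bounds $\phi(z)$ and $\psi(z)$. For $v\in\{1,i\}$ and $0\le t\le1$, write $e(z+t\rho v)=S(t)e(z)$. By (3), both $S$ and $S^{-1}$ are bounded. The entries of $S$ belong to a semialgebraic family, so $\int_0^1\|S'\|\,dt\lesssim1$. Thus the averages of $\|\Omega\|$ and $\|\tau\|$ along the respective paths are bounded. Monomials vary by bounded factors along these paths, so $\Omega$ and $\tau$ are bounded. All four matrices therefore equal constants $\Omega,\tau,\phi,\psi$ up to $O(\varepsilon)$.

*The orders.* For fixed $\Lambda>0$, and for bounded real $t$, integration gives

$$e(\theta+i\Lambda\rho)=(\Lambda^\Omega+O(\varepsilon))e(z),\qquad e(z+t\rho)=(\exp(t\tau)+O(\varepsilon))e(z).$$

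Let $z\to0$ along the segment, or along $\rho=\theta^{(\alpha+\beta)/2}$ in a sector. This exhibits $\Lambda\mapsto\Lambda^\Omega$ as a pointwise limit of a semialgebraic family, so it is semialgebraic. In a Jordan basis its entries have the form $\Lambda^\gamma(\log\Lambda)^j/j!$. Hence $\Omega$ is diagonalizable with rational eigenvalues.

Change $e$ by a constant matrix so that $\Omega=-a$ is diagonal. The identity of Lemma 6 becomes

$$e^*Ge=\rho^{-2}L_z^*L_z\tag{7}$$

with a constant $G>0$. For $\Lambda\ge1$, (3) gives $\|\Lambda^{-a}\|\lesssim1$ and $\|\Lambda^a\|\lesssim\Lambda$. The orders therefore lie in $[0,1]$.

Moving horizontally and vertically in either sequence gives $\Lambda^{-a}\tau\Lambda^a=\tau/\Lambda$. Thus $\tau$ raises orders by exactly one, so $\tau=\Pi_1\tau\Pi_0$ and $\tau^2=0$.

*The bases $d(\theta)$.* We use Levinson's argument [18]. Fix $\theta$, put $x=\log\rho$, and write $e'=(-a+E)e$ with $E=O(\varepsilon)$. Solve

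$$Y'=Ya-aY+E(I+Y)$$

entrywise by variation of constants. Start the $(j,l)$ entry with value zero at the left endpoint if $a_l<a_j$, at the right endpoint if $a_l>a_j$, and at the midpoint if $a_l=a_j$. On the segment, the left endpoint and midpoint both mean $-\infty$.

Take $c$ smaller than every nonzero difference of orders. Each of these integral operators then maps $O(\varepsilon)$ to $O(\varepsilon)$. For small $\delta$, the contraction principle gives a solution $Y=O(\varepsilon)$. Since $(I+Y)\rho^{-a}$ is a fundamental matrix, we have $e=(I+Y)\rho^{-a}d(\theta)$ for some basis $d(\theta)$. Together with (7), this proves (4), (5) and the first part of (6).

*The remaining identities.* Comparing (4) at heights $\rho$ and $2\rho$ gives $\phi2^{-a}=\phi$, so $\phi=\phi\Pi_0$. The identity $L_{z+i\rho}-L_z=i(L_{z+\rho}-L_z)$ gives $\psi(2^{1-a}-I)=i\psi\tau$. Multiply on the right by $\Pi_0$. □

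Call a constant matrix *negligible* if it satisfies (5) in place of $W$, for some smaller $\delta$. Negligible matrices form a vector space closed under adjoints. Let $W^{(s)}$ retain those entries of $W$ whose row and column orders sum to $s$.

**Observation 9** Each $W^{(s)}$ is negligible. On a sector, if $S$ is negligible, then so are $S\tau+\tau^*S$ and $\tau^*S\tau$.

Indeed, using (5) at $\theta+i\Lambda\rho$ and at $z+t\rho$ shows that $\sum_s\Lambda^{-s}W^{(s)}$ and $(I+t\tau)^*S(I+t\tau)$ are negligible. Now compare coefficients.

## The analytic part: bounding the powers

Let $\eta\le\frac12$ be a power of $2$, and put $z_j:=j\eta+i\eta$. We identify an interval $J\subseteq[-\frac12,\frac12]$ with the set of integers $j$ for which $j\eta\in J$. For vectors $u_j\in X^k$, put

$$[u]_J:=\Big(\sum_{j\in J}\|u_j\|_{z_j}^2\Big)^{1/2}.$$

The *Bessel constant* of $J$ at height $\eta$ is the least $V\ge1$ such that $\|\sum_Ju_j\|\le V[u]_J$ in all configurations. If $J$ has length at most $\rho$, where $\rho\ge\eta$, then $V\lesssim\sqrt{\rho/\eta}$ by (1).

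Suppose also that $\operatorname{Im}z=\rho$, that $|z-z_j|\lesssim\rho$ for $j\in J$, and that $|\gamma_j|\lesssim1$. Then

$$\Big\|\sum_J\gamma_ju_j\Big\|_z\lesssim V[u]_J.\tag{8}$$

To see this, write $L_z=L_{z_j}+(z-z_j)A$. The first terms contribute $O(\sqrt{\eta\rho}\,[u]_J)$ by Cauchy–Schwarz. The second contribute $O(\rho V[u]_J)$.

A *band* is an interval $(\omega/2,\omega]$, where $\omega\le\frac12$ is a power of $2$.

**Lemma 10** Suppose that a band, with all heights in $[\eta,\rho_1]$, lies in a sector, where $\rho_1$ is a power of $2$. If $\delta$ is small enough, the part of the band in any dyadic interval of length $\rho_1$ has Bessel constant $O(1)$.

*Proof.* Let $V$ be this constant, and normalize $[u]=1$ on the interval. We show that

$$V^2\lesssim1+V+\delta^cV^2,\tag{9}$$

which suffices because $V$ is finite.

*A positive form.* Put $B:=\Pi_0W\tau$ and

$$H:=(\Pi_0-i\tau)^*W(\Pi_0-i\tau)=W^{(0)}+\tau^*W\tau-iB+iB^*.$$

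By (6), we may replace $W$ by $G$ in the first expression. Hence $H=\Pi_0H\Pi_0$ and $\langle Hy,y\rangle\asymp\|\Pi_0y\|^2$.

By Observation 9, the matrices $W^{(0)}$, $\tau^*W\tau$ and $B+B^*=W^{(1)}\tau+\tau^*W^{(1)}$ are negligible. Therefore

$$B-\tfrac i2H\quad\text{and}\quad B^*+\tfrac i2H\quad\text{are negligible}.\tag{10}$$

*Separating the indices.* Put $y_j:=f(z_j)u_j$, so that $\sum\|y_j\|^2\lesssim1$. For $|j-l|\ge2$, take the largest scale at which $j\eta$ and $l\eta$ lie in distinct, nonadjacent dyadic intervals. This partitions these pairs into products $J\times J'$. The two intervals have a common length $\rho\in[\eta,\rho_1]$, are at least $\rho$ apart, and lie in an interval of length $4\rho$. Each $J$ has at most three partners $J'$.

Fix such a product. Take $z=\theta+i\rho$ with $\theta$ in $J$ and in the band, and set

$$t_j:=\frac{j\eta-\theta}{\rho},\qquad Z_j:=(\Pi_{\le1/2}-t_j\tau)(\eta/\rho)^ay_j,\qquad E_\rho:=\varepsilon(\omega+i\rho)V+(\eta/\rho)^c.$$

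Equation (6) gives

$$(I-t_j\tau)(\eta/\rho)^ay_j=(I+O(\varepsilon))f(z)u_j.\tag{11}$$

Multiply by bounded scalars $\gamma_j$ and sum over $J$. Applying (8) to each entry of the error matrices shows that their total contribution is $O(\varepsilon V[u]_J)$. By Cauchy–Schwarz, a coordinate of $(\eta/\rho)^ay_j$ of order $s>\frac12$ contributes $O((\eta/\rho)^{s-1/2}[u]_J)$. Thus, for small $c$,

$$\sum_J\gamma_jZ_j=f(z)\sum_J\gamma_ju_j+O(E_\rho[u]_J).$$

The same holds on $J'$. Consequently, for each fixed negligible $S$,

$$\Big|\sum_{J\times J'}\gamma_j\overline{\gamma'_l}\,\langle SZ_j,Z_l\rangle\Big|\lesssim E_\rho V[u]_J[u]_{J'}.\tag{12}$$

*The Hilbert kernel.* Put $W':=\Pi_{1/2}W\Pi_{1/2}$. The vectors $Z_j$ have no coordinates of order in $(\frac12,1)$, so

$$\langle W^{(1)}Z_j,Z_l\rangle=-t_j\langle By_j,y_l\rangle-t_l\langle B^*y_j,y_l\rangle+\frac\eta\rho\langle W'y_j,y_l\rangle.$$

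Use (12) for $W^{(1)}$ and for the matrices in (10), noting that $\Pi_0Z_j=\Pi_0y_j$. It follows that (12) also holds with $\langle SZ_j,Z_l\rangle$ replaced by

$$-\frac i2(t_j-t_l)\langle Hy_j,y_l\rangle+\frac\eta\rho\langle W'y_j,y_l\rangle.$$

We may multiply this expression by $2i/(t_j-t_l)$. Indeed, if $J$ lies to the right of $J'$, then

$$\frac1{t_j-t_l}=\int_0^\infty \exp(-s(t_j-t_l))\,ds.$$

The gap between the intervals lets us write the integrand as $\exp(-s)\gamma_j\gamma'_l$ with both factors in $[0,1]$. The other case is symmetric. Since $t_j-t_l=(j-l)\eta/\rho$, we obtain

$$\Big|\sum_{J\times J'}\Big(\langle Hy_j,y_l\rangle+\frac{2i}{j-l}\langle W'y_j,y_l\rangle\Big)\Big|\lesssim E_\rho V[u]_J[u]_{J'}.$$

*Summation.* At each scale, the products $[u]_J[u]_{J'}$ sum to at most $3$. Also $\sum_\rho E_\rho\lesssim\delta^cV+1$. The omitted pairs, with $|j-l|\le1$, contribute $O(1)$. The terms containing $W'$ sum to $O(1)$ by Hilbert's inequality, which says that the matrix $(1/(j-l))_{j\ne l}$ has norm at most $\pi$. Hence

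$$\Big\|\Pi_0\sum y_j\Big\|^2\lesssim1+V+\delta^cV^2.$$

Finally, use (4), (8) and (11) at the top scale $\rho_1$. Since $\phi=\phi\Pi_0$, they give $\sum u_j=\phi\sum y_j+O(\delta^cV)$. This proves (9). □

**Lemma 11** The Bessel constants of all bands, at all heights, are uniformly bounded.

*Proof.* Fix a band. For powers of two $\eta\le\rho\le\omega$, let $V(\eta,\rho)$ be the largest Bessel constant, at height $\eta$, of its part in an interval $((l-1)\rho,l\rho]$. Group the vectors by these intervals and apply (8) at the points $l\rho+i\rho$. This gives

$$V(\eta,\rho')\lesssim V(\eta,\rho)\,V(\rho,\rho'),\qquad\eta\le\rho\le\rho'\le\omega.$$

By (1) and (2), we have $\|u_j\|\lesssim\omega^{-M}\eta\|u_j\|_{z_j}$. Cauchy–Schwarz therefore bounds $V(\eta,\rho)$ whenever $\rho\le\omega^M$.

The heights between $\omega^M$ and $\omega$ split into a bounded number of ranges. Each range either satisfies the hypothesis of Lemma 10 or has a bounded ratio of endpoints. Every range thus contributes a bounded factor. □

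It remains to compare different bands. Here we use (C3).

**Lemma 12** The Bessel constant of $[-\frac12,\frac12]$ is $O(\sqrt{\log(1/\eta)})$. Under (C3), it is $O(1)$.

*Proof.* It suffices to treat $(0,\frac12]$. Let $V$ be its Bessel constant. There are $O(\log(1/\eta))$ nonempty bands, so Lemma 11 gives the first claim.

Assume (C3), and use Lemma 8 on the segment, with $d=d(0)$. After enlarging constants, its estimates hold for all $\rho\le\frac12$. Write $\bar u:=\xi^*u\in X$. Every form $g$ satisfies

$$gu=(g^\circ\xi)\bar u+O(\rho^c\|u\|_{i\rho}).\tag{13}$$

Indeed, $\|u\|_{i\rho}\le1$ implies $\|u\|\lesssim1$ and $\|Du\|\lesssim\rho$. By Lemma 4(i), compactness and (C3), the norm $|g-(g^\circ\xi)\xi^*|_{i\rho}$ tends to zero. Being semialgebraic, it is $O(\rho^c)$.

*Order zero.* Put $b_0:=d^\circ\xi$. In the configuration $X=U=\mathbb C$, the vector $\xi$ satisfies $\rho^{-1}L_{i\rho}\xi=2i\xi$. Letting $\rho\to0$ in (4) and (5) gives

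$$b_0=\Pi_0b_0,\qquad\psi b_0=2i\xi,\qquad\langle Wb_0,b_0\rangle=0.$$

*Order one.* For any $u$, we have $\rho f(i\rho)u\to\Pi_1du$ and $L_{i\rho}u\to-Du$. Thus (4) and (5) give

$$\|\Pi_1du\|\lesssim\|Du\|,\qquad\psi\Pi_1du=-Du,\qquad\langle W\Pi_1du,\Pi_1du\rangle=0.$$

By Lemma 5, some scalar matrix $B_1=\Pi_1B_1$ satisfies

$$\Pi_1du=B_1Du+O(\Delta(Du)).\tag{14}$$

Put $b_1:=2B_1\xi$. In $\mathbb C^2$, let $U_1$ and $U_2=\dots=U_m$ be distinct lines, and let $x\in U_1$ be a unit vector. By (C3), we can solve $Du=2\xi\otimes x$. Letting the angle between the lines tend to zero gives

$$\psi b_1=-2\xi,\qquad\langle Wb_1,b_1\rangle=0.$$

The nonzero vector $b=b_0+ib_1$ lies in $\ker\psi$, so $\langle Wb,b\rangle=\langle Gb,b\rangle>0$. Both diagonal terms in this expression vanish. Therefore

$$\kappa:=\langle Wb_1,b_0\rangle\ne0.$$

*Comparing bands.* Let $J_n$ be the band with right endpoint $\omega_n=2^{-n}\ge\eta$. Put $\mu_n=[u]_{J_n}$, normalize $\sum\mu_n^2=1$, and define

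$$v_n:=\sum_{J_n}u_j,\qquad v'_n:=\sum_{J_n}\frac{\omega_n}{z_j}u_j,\qquad s_n:=\sum_{l>n}v_l,\qquad\sigma_n:=\omega_n^c+\sqrt{\eta/\omega_n}.$$

Then $\sum\sigma_n\lesssim1$. Lemma 11 and (8) give

$$\|v_n\|_{i\omega_n}+\|v'_n\|_{i\omega_n}\lesssim\mu_n,\qquad\|s_n\|_{i\omega_n}\lesssim V.$$

From $D=z_jA-L_{z_j}$ and (13),

$$\omega_n^{-1}Dv'_n=Av_n+O(\sqrt{\eta/\omega_n}\,\mu_n)=2\xi\otimes\bar v_n+O(\sigma_n\mu_n).$$

Also $\Delta(\bar v_n)\lesssim\omega_n^c\mu_n$ by (13). With $f=f(i\omega_n)$, equations (14) and (13) now give

$$\Pi_1fv'_n=b_1\otimes\bar v_n+O(\sigma_n\mu_n),\qquad\Pi_0fs_n=b_0\otimes\bar s_n+O(\sigma_nV).$$

For the coordinates of positive order, (4) at the heights $\omega_l$ gives

$$\|(I-\Pi_0)fs_n\|\lesssim\sum_{l>n}2^{-c(l-n)}\mu_l.$$

Insert these three estimates into (5) for the negligible matrix $W^{(1)}$ and the vectors $v'_n,s_n$. We obtain

$$|\kappa|\,|\langle\bar v_n,\bar s_n\rangle|\lesssim\sigma_n\mu_nV+\mu_n\sum_{l>n}2^{-c(l-n)}\mu_l.$$

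Summing over $n$ yields $\|\sum\bar v_n\|^2\lesssim1+V$. By (13), $\sum v_n$ differs from $\xi\otimes\sum\bar v_n$ by $O(1)$. Hence $V^2\lesssim1+V$. □

**Theorem 13** Let $T$ be a square matrix of polynomials in $P_1,\dots,P_m$ satisfying (C1) and (C2). Then

$$\|T^n\|\lesssim\log(n+2),$$

uniformly over all Hilbert spaces and closed subspaces. If $T$ also satisfies (C3), then $\|T^n\|\lesssim1$ with the same uniformity.

*Proof.* By Observation 3, it suffices to treat configurations. The adjoint $T^*$ satisfies (C1) and (C2). It also inherits (C3): choose a unit fixed vector $\xi'$ of $(T^\circ)^*$. Then $\xi'\otimes U\subseteq\ker(I-T^*)$, and the dimensions agree.

Let $V$ and $V'$ be the Bessel constants of Lemma 12 for $T$ and $T^*$. By duality,

$$\sum_{|j\eta|\le1/2}\eta^2\|(L_{z_j}^*)^{-1}v\|^2\le V^2\|v\|^2.$$

Consider the circle $|\lambda|=1+\eta$. On its part with $|\lambda-1|\le\frac12$, the corresponding points $z$ satisfy $|z|\le\frac13$ and $\operatorname{Im}z\asymp\eta$. By (1), $L_{z_j}L_z^{-1}$ is bounded for the nearest $z_j$. On the rest of the circle, the resolvent is uniformly bounded, by (C1), (C2), Lemma 4(i) and compactness. Therefore

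$$\eta\oint\|((\lambda-T)^{-1})^*v\|^2\,|d\lambda|\lesssim V^2\|v\|^2.$$

The argument for $T^*$ gives the same estimate for $(\lambda-T)^{-1}$, with $V'$ in place of $V$.

We finish as Gomilko [10] and Shi and Feng [22] do for semigroups. Take $\eta\asymp1/(n+1)$ and apply Cauchy–Schwarz to

$$(n+1)\langle T^nu,v\rangle=\frac1{2\pi i}\oint\lambda^{n+1}\langle(\lambda-T)^{-2}u,v\rangle\,d\lambda.$$

This gives $\|T^n\|\lesssim VV'$, and Lemma 12 completes the proof. □

## The main result

**Fact 14 (Katznelson and Tzafriri [15], 1986)** If $T$ is a power-bounded operator on a complex Banach space and its spectrum meets the unit circle at most in $1$, then $\|T^n(I-T)\|\to0$.

On Hilbert space, the mean ergodic theorem decomposes the space as $\ker(I-T)\oplus\overline{\operatorname{ran}}(I-T)$. Under the hypotheses of Fact 14, every orbit therefore converges in norm to a fixed vector.

For the method $(*)$, let $T$ be the map of one period:

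$$T(x_0,\dots,x_{k-1}):=(x_q,\dots,x_{q+k-1}).$$

**Theorem 15** Let $N:=2(m+1)(k+q)$. The following are equivalent for the method $(*)$.

(a) For all real Hilbert spaces, closed subspaces and starting points, $(x_n)$ converges in norm to a point of $U$.

(b) The same holds with weak convergence.

(c) For all subspaces and starting points in $\mathbb R^N$, the sequence converges to a point of $U$, and $\sup_n\|x_n\|\le K_0\max_{j<k}\|x_j\|$ with a single constant $K_0$.

(d) Conditions (C1)–(C3), with $\xi=k^{-1/2}(1,\dots,1)$, hold for the configurations on $\mathbb C^{N/2}$.

In this case

$$\lim_nx_n=C(\pi_0x_0+\dots+\pi_{k-1}x_{k-1}),$$

where $\pi_j$ is the limit of the scalar iteration, with all $P_\nu=1$, started from the $j$th unit vector.

*Proof.* Clearly (a) implies (b).

Assume (b). Apply it to the Hilbert direct sum of all $m$-tuples of subspaces of $\mathbb R^N$. Weakly convergent sequences are bounded, so the uniform boundedness principle supplies $K_0$. This proves (c).

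Assume (c), and regard $\mathbb C^{N/2}$ as $\mathbb R^N$. The powers of $T$ are uniformly bounded, so the Neumann series gives (C1). Their convergence gives (C2). A fixed vector of $T$ generates a periodic sequence, which must be a constant in $U$. Conversely, such constants are fixed because the weights sum to one. This proves (d).

Assume (d). In any complex Hilbert space, apply Observation 3 to $x_0,\dots,x_{k+q-1}$. It reproduces any one pair $(u,Tu)$ isometrically in $\mathbb C^{N/2}$. Hence (C1)–(C3) hold in all complex Hilbert spaces, and Theorem 13 shows that $T$ is power-bounded.

Let $|\lambda|=1$ and $\lambda\ne1$. The same reduction, with compactness, shows that $\lambda-T$ is bounded below. Boundary points of the spectrum are approximate eigenvalues, so $\lambda$ is not in the spectrum. Fact 14 and (C3) now give $T^nu\to(x,\dots,x)$ in norm for some $x\in U$.

The terms within a period are fixed bounded linear functions of $T^nu$, so they also tend to $x$. Real spaces are covered by complexification. This proves (a).

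Finally, $CP_\nu=C$, so $(Cx_n)$ obeys the scalar recursion. This identifies the limit. □

**Remark 16** Convergence in every Euclidean space is not enough without the constant $K_0$. For $m=3$, put $S_\nu:=P_1(I-P_\nu)P_1$ and

$$T:=P_1-\tfrac14(S_2+S_3^2)(S_2^2+S_3).$$

Evaluating the words of $T$ one projection at a time gives a method of type $(*)$. This operator is zero on $U_1^\perp$ and the identity on $U$. In finite dimensions, the two bracketed factors are positive definite on $U_1\cap U^\perp$, with norms at most $2$. The eigenvalues of $T$ there lie in $[0,1)$, so $T^n\to C$.

Now take $U_1=\mathbb R^2\subset\mathbb R^4$. Choose $U_2,U_3$ so that $S_\nu=tE_\nu$, where $E_2,E_3$ project onto lines in $U_1$ at an angle $\gamma<\pi/2$. As $t\to0$ with $nt^2/4\to s$, the restriction of $T^n$ to $U_1$ tends to $\exp(-sE_2E_3)$. As $s\to\infty$, this tends to $I-E_2E_3/\cos^2\gamma$, whose norm is unbounded as $\gamma\to\pi/2$. Thus (c) fails.

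**Remark 17** Condition (C3) cannot be dropped from the second part of Theorem 13. We adapt the lacunary idea of McCarthy and Schwartz [19]. Put

$$S:=P_1P_3P_1,\qquad R:=\tfrac12(I+R_2R_1),\qquad T:=\begin{pmatrix}S&I-S\\0&R\end{pmatrix}.$$

Here $R$ is the Douglas–Rachford operator. Condition (C2) is immediate. Condition (C1) holds because $S,R$ are contractions and $\|(\lambda-S)^{-1}(I-S)\|\le1$ for $|\lambda|>1$.

Take any two orthonormal bases $(e_j)$ and $(e'_l)$ of $\mathbb C^h$. In $\mathbb C^h\otimes\mathbb C^2$, let

$$U_1=\mathbb C^h\otimes(1,0),\quad U_2=\operatorname{span}_j\,e_j\otimes(\cos\theta_j,\sin\theta_j),\quad U_3=\operatorname{span}_l\,e'_l\otimes(\sqrt{1-s_l},\sqrt{s_l}).$$

The vector $e_j\otimes(1,-i)$ is an eigenvector of $R$ with eigenvalue $\lambda_j=\cos\theta_j\exp(i\theta_j)$. The entry of the upper right block of $T^n$ between this vector and $e'_l\otimes(1,0)$ is

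$$\frac{s_l(\lambda_j^n-(1-s_l)^n)}{\lambda_j-1+s_l}\,\langle e_j,e'_l\rangle.$$

Set $\theta_j=2\pi t^{2j}/n$ and $s_l=t^{2l+1}/n$, with $t$ an integer. Let $n\to\infty$ and then $t\to\infty$. The fraction tends to $1$ for $l\ge j$ and to $0$ otherwise.

A uniform bound on $T^n$ would therefore bound triangular truncation on unitary matrices of every size, and hence on all contractions. But its norm on $h\times h$ matrices grows like $\log h$ [17].

## Carrying out the test

**Corollary 18** For fixed $m,k,q$, the weights satisfying Theorem 15(a) form a semialgebraic set, whose defining inequalities can be computed. In particular, property (a) is decidable for real algebraic weights.

*Proof.* Describe each subspace of $\mathbb C^{N/2}$ by a matrix with $P=P^*=P^2$, and separate real and imaginary parts. Condition (d) becomes a first-order formula over the reals in which the weights are the only free variables. Tarski's algorithm [24] eliminates its quantifiers. □

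**Corollary 19** If Theorem 15(a) holds, there is a rational $\alpha\ge1$ such that

$$\|x_{n+q}-x_n\|\lesssim n^{-1/\alpha}\max_{j<k}\|x_j\|$$

uniformly over all Hilbert spaces, subspaces and starting points. The exponent $1/\alpha$ is the largest one in $(0,1]$ with this property.

*Proof.* Let $T$ act on the direct sum of all configurations on the spaces $\mathbb C^h$. By Observation 3, this realizes the worst case. By Lemma 4(i), its resolvent norm on the unit circle minus $\{1\}$ is semialgebraic. On each side of $1$, it is therefore comparable to a rational power of $|\lambda-1|^{-1}$. Let $\alpha$ be the larger exponent. Since $1$ is an eigenvalue, $\alpha\ge1$.

Now apply Seifert's theorem [21]. For a power-bounded Hilbert space operator whose only spectral point on the unit circle is $1$, and for each $\beta\ge1$, it states that $\|T^n(I-T)\|=O(n^{-1/\beta})$ if and only if the resolvent on the circle is $O(|\lambda-1|^{-\beta})$. □

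The procedure in Corollary 18 always terminates, but we make no claim that it is efficient. Its scope is subspaces and periodic weights, with the iterates themselves required to approach $U$. It does not decide convergence for methods such as Douglas–Rachford, where only a projection of the limit is required to lie in $U$.

## Conclusion

The convergence question for the methods $(*)$ was reduced to finite-dimensional algebra in three steps.

**Step 1** A single application of the period map can be reproduced in a space of known dimension. This makes the resolvent condition semialgebraic and gives a normal form for approximate eigenvectors.

**Step 2** Hilbert's inequality controls approximate eigenvectors within one band. The requirement that fixed points solve the feasibility problem controls the interaction between bands.

**Step 3** These estimates bound all powers in every Hilbert space. Classical ergodic theory then gives norm convergence, and the scalar recursion gives the limit.

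Thus the kind of computer-assisted convergence analysis carried out in [2] for one iteration is possible, in principle, for every method of type $(*)$ with algebraic weights.
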